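# LOWER BOUNDS FOR HALF-QUADRATIC AND SPLITTING METHODS WITH DATA-INDEPENDENT MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The additive form of half-quadratic minimization is cheap because its matrix does not depend on the data. For Huber denoising with a large weight $\beta$, the bound of Nikolova and Ng on its convergence factor is $1-\Theta(1/\beta)$. We ask how far any method with data-independent matrices can improve on it. We allow arbitrary linear maps, arbitrary memory, and one layer of nonlinear operations per iteration, each attached to a single difference of the solution. Rates are local and are taken in the worst case over the data and the problem size. Let $\lambda\in(0,1)$ solve $\lambda+1/\lambda=2+2/\beta$. For Huber denoising of signals, the infimum of the achievable factors is exactly $\lambda/(1+\sqrt{1-\lambda^2})\approx1-(8/\beta)^{1/4}$. For periodic images it is at least $\lambda\approx1-(2/\beta)^{1/2}$. On images, therefore, no fast transform or other precomputed matrix improves the asymptotic iteration count guaranteed by the plain heavy-ball method by more than a factor $\sqrt2$. As the image size grows, the same $\lambda$ limits conjugate gradient and BFGS iterations with fixed preconditioners of bounded condition number, as well as the root-convergence factor of a class of stationary schemes that includes ADMM. A weaker, nongeometric bound is proved for deblurring.

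**Key words.** half-quadratic regularization, lower complexity bounds, preconditioning, polynomial method, signal and image restoration

**AMS subject classifications.** 65K10, 65F08, 68Q17, 90C60, 94A08

## 1. Introduction

We consider the recovery of a signal or an image from data $y\in\mathbb R^p$ as the minimizer $\hat x=\hat x(y)$ of

$$J(x)=\|Ax-y\|^2+\beta\sum_{i=1}^r\phi(g_i^Tx).\tag{1.1}$$

Here $A\in\mathbb R^{p\times p}$ is invertible, $\beta>0$, and $\phi$ is even, convex, and $\mathcal C^1$. The rows $g_i^T$ of the matrix $G$ take differences between neighbors. A *signal* has $p=n$ samples and $r=n-1$ differences. An *image* is indexed by the periodic grid $\mathbb Z_n^2$, so that $p=n^2$ and $r=2n^2$. By *Huber denoising* we mean the case $A=I$ with

$$\phi(t)=\begin{cases}t^2/2,&|t|\le\alpha,\\ \alpha|t|-\alpha^2/2,&|t|>\alpha.\end{cases}\tag{1.2}$$

When (1.2) approximates total variation with a given weight, $\beta$ is proportional to $1/\alpha$ and is therefore large.

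Both forms of half-quadratic (HQ) minimization can be written as

$$x^{(k)}=x^{(k-1)}-\mathcal H^{-1}DJ(x^{(k-1)}).\tag{1.3}$$

The multiplicative form [9] rebuilds $\mathcal H$ from each iterate. The additive form [10] uses the single matrix $\mathcal H=2A^TA+\beta cG^TG$ with $c\ge\sup\phi''$. Nikolova and Ng [17] bounded the root-convergence factor of the additive form by

$$K\max_i\Big(1-\frac{\phi''(g_i^T\hat x)}c\Big),\qquad K=\frac{\beta c\|G\|^2}{2\nu^2+\beta c\|G\|^2},\tag{1.4}$$

where $\nu$ is the smallest singular value of $A$. They recommended this form because $\mathcal H$ can be factored once or inverted by fast transforms. Further analyses of (1.3) appear in [1, 16].

For Huber denoising with $c=1$, the factor $K$ is attained whenever all differences of $\hat x$ exceed $\alpha$ in magnitude. A better worst case thus requires a different iteration. Many iterations keep the matrices independent of the data: one can vary $c$, add momentum, change the preconditioner, or use ADMM or a primal-dual method [7, 11]. Similar accelerations are used for composite materials [8]. Our aim is to find the limit of all such *fixed-matrix methods*.

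Known lower bounds do not give this limit. The classical chain example [15] requires that information travel only a bounded distance per iteration, which fails after a single Fourier transform. Other bounds, including those for stationary, proximal, and randomized methods [2, 21, 23], restrict the linear maps that a method may use or hide the operators of the problem from it. Here $A$ and $G$ are known, and any matrix computed from them is free. The negative result of [20] concerns superlinear convergence with circulant-like preconditioners. The difficulty of preconditioning shift-variant Hessians is familiar in practice and has motivated space-varying and active-set preconditioners [13, 24]. We know of no earlier lower bound for (1.1) that allows arbitrary data-independent matrices.

To state the results, put

$$\mathcal T(t)=\frac t{1+\sqrt{1-t^2}},\qquad \lambda=\mathcal T\Big(\frac\beta{1+\beta}\Big),\qquad\Lambda=\mathcal T\Big(\frac{2\beta}{1+2\beta}\Big),\qquad\mu=\mathcal T(\lambda).\tag{1.5}$$

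Let $C_1^*$ and $C_2^*$ be the best local convergence factors that fixed-matrix methods can guarantee, uniformly in the data and the size, for Huber denoising of signals and of images. They are defined in section 2. We prove that for every $\beta>0$,

$$C_1^*=\mu\qquad\text{and}\qquad\Lambda^{\sqrt2}\le\lambda\le C_2^*\le\Lambda.\tag{1.6}$$

The factor $\Lambda$ is that of the heavy-ball method, which solves no linear system. On signals, heavy ball has the factor $\lambda$. Thus fixed-matrix methods can lower the iteration count from order $\beta^{1/2}$ to order $\beta^{1/4}$ on signals, but they gain at most $\sqrt2$ on images.

The proofs use the polynomial method of Boolean and quantum complexity [3, 14]. The idea of encoding the parity of a bit string in the endpoint of a path comes from that field as well; see [4]. The order of the error in approximating a conjunction by polynomials is also known [6]. What we add is the reduction from restoration methods to polynomials, the realization of hard instances as minimizers of (1.1) on the pixel grid, and the resulting rates.

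**Organization of the paper.** Section 2 defines the class of methods. Images are treated in section 3 and signals in section 4. Section 5 discusses isotropic regularization and the multiplicative form, and section 6 lists what remains open. Standard formulas for paths and cycles are collected in the appendix.

**Notations.** We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|_F$ for the Frobenius norm, $\delta_j$ for a coordinate vector, and $\|u\|_M^2=u^TMu$. Data $y$ are *regular* if $\phi$ is $\mathcal C^2$ near every $g_i^T\hat x(y)$. For such data,

$$M=\tfrac12D^2J(\hat x)=A^TA+\tfrac\beta2G^T\operatorname{diag}\big(\phi''(g_i^T\hat x)\big)G.$$

We put $\theta=-\log\lambda$, so that $\cosh\theta=1+1/\beta$. Since $A$ is invertible, every $x\in\mathbb R^p$ equals $\hat x(y)$ for exactly one $y$, found by solving $DJ(x)=0$ for $y$. We may therefore specify data by their minimizer.

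## 2. Fixed-matrix methods

### 2.1. Preliminary facts

**Definition 2.1.** *Given $A,G,\beta,\phi$, a fixed-matrix method is a recursion $s^{(k)}=F_k(s^{(k-1)},y)$, $x^{(k)}=Xs^{(k)}$, on a state space $\mathbb R^N$, where*

$$F_k(s,y)=U_k(s,y)+\sum_{i=1}^rW_{k,i}\,\eta_{k,i}\big(C_{k,i}(s,y)\big).\tag{2.1}$$

*The maps $X,U_k,W_{k,i},C_{k,i}$ are linear, the $\eta_{k,i}$ are maps between Euclidean spaces, and all of them are chosen independently of $y$. For each regular $y$ there must be a rest state $\hat s(y)$ such that, for all $k$ and $i$:*

(a) *$F_k(\hat s(y),y)=\hat s(y)$ and $X\hat s(y)=\hat x(y)$;*

(b) *$\eta_{k,i}$ is differentiable at $C_{k,i}(\hat s(y),y)$, and this differential depends on $y$ only through $|g_i^T\hat x(y)|$.*

No limit is placed on the dimensions, or on the norms or the cost of the linear maps.

**Remark 1.** The additive form has $s=x$ and $\eta_{k,i}=\phi'$, whose derivative at rest is $\phi''(g_i^T\hat x)$. The same holds if $\mathcal H$ is replaced by any data-independent matrices $\mathcal H_k$, or if momentum terms are added. ADMM, split Bregman, and primal-dual methods apply the proximal map of $\tau\phi$ or of $\tau\phi^*$, with $\tau>0$. At rest its derivative is $1/(1+\tau\phi'')$ or $\phi''/(\tau+\phi'')$, with $\phi''$ evaluated at $g_i^T\hat x$. Since $\phi''$ is even, (b) holds in all these cases.

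To measure convergence, we start from the rest state $\hat s(y)$ of regular data and run the method on the nearby data $y+hv$, where $v\ne0$. When the state consists of past iterates, this is simply a start near the minimizer. Let $\Delta_k(h)=J(x^{(k)})-\min J$, with $J$ formed from $y+hv$, and put

$$e_k(y,v)=\lim_{h\to0}\big(\Delta_k(h)/\Delta_0(h)\big)^{1/2}.\tag{2.2}$$

The *uniform factor* of a family of methods, one for each size $n$, is

$$\limsup_{k\to\infty}\Big(\sup_{n,y,v}e_k(y,v)\Big)^{1/k}.\tag{2.3}$$

For Huber denoising, $C_1^*$ and $C_2^*$ are the infima of (2.3) over all families of fixed-matrix methods, for signals and images, respectively.

**Remark 2.** The supremum over $n$ is needed for nonstationary methods. At a fixed size, (1.2) produces only finitely many Hessians, and cycling through all of them as $\mathcal H$ in (1.3) terminates locally. The usual root-convergence factor of stationary schemes is studied in section 3.4.

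### 2.2. Reduction to polynomials

**Lemma 2.2.** *For a fixed-matrix method and regular $y$, there is a matrix $P_k(y)$ such that*

$$e_k(y,v)=\frac{\|P_k(y)v-M^{-1}A^Tv\|_M}{\|M^{-1}A^Tv\|_M}.\tag{2.4}$$

*Let $y_z$ be regular data indexed by a set of binary vectors $z$, and suppose that each $|g_i^T\hat x(y_z)|$ is a function of a single coordinate of $z$. Then $P_k(y_z)$ is a polynomial in $z$ of degree at most $k$.*

*Proof.* By (a), (b), and the chain rule, $s^{(k)}=\hat s+hS_kv+o(h)$, where

$$S_0=0,\qquad S_kv=DF_k(\hat s,y)(S_{k-1}v,v).$$

Put $P_k=XS_k$. The implicit function theorem gives $\hat x(y+hv)=\hat x(y)+hM^{-1}A^Tv+o(h)$. A second-order expansion of $J$ at this point yields (2.4).

A function of one binary variable is affine. Hence (b) shows that $DF_k(\hat s(y_z),y_z)$ is affine in $z$, and the degree bound follows by induction. ∎

## 3. Two-dimensional images

### 3.1. Preliminary facts

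Let $n\ge4$ be even and $L>0$. For $\varepsilon\in\{\pm1\}^{\mathbb Z_n}$ define a two-valued image and a bit string by

$$x_\varepsilon(i,j)=\tfrac L2(-1)^i\varepsilon_{i+j},\qquad z_m=\varepsilon_m\varepsilon_{m+1}.\tag{3.1}$$

On the antidiagonal $i+j=m$ we have

$$|x_\varepsilon(i,j+1)-x_\varepsilon(i,j)|=\tfrac L2(1-z_m),\qquad|x_\varepsilon(i+1,j)-x_\varepsilon(i,j)|=\tfrac L2(1+z_m).\tag{3.2}$$

Lemma 2.2 therefore applies to this family when $\phi$ is $\mathcal C^2$ near $0$ and $L$. Each pixel has exactly one neighbor of equal value on the next antidiagonal and exactly one on the previous antidiagonal. The vanishing differences thus form disjoint cycles, which look like parallel staircases steered by $z$.

Let $\varepsilon$ be uniformly random. If $f$ is a polynomial whose degree is less than the distance from $l$ to $m$ in $\mathbb Z_n$, then

$$\mathbb E\,[\varepsilon_l\varepsilon_mf(z)]=0.\tag{3.3}$$

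Indeed, $\prod_{j\in S}z_j$ is a product of some of the $\varepsilon_j$. It equals $\varepsilon_l\varepsilon_m$ only if $S$ is one of the two arcs joining $l$ and $m$, and otherwise it is orthogonal to $\varepsilon_l\varepsilon_m$.

### 3.2. Convergence analysis

**Theorem 3.1.** *Let $k\ge1$, let $n\ge2k+2$ be even, and let $A$ be an invertible periodic convolution with transfer function $\hat a$. Suppose that $\phi$ is $\mathcal C^2$ near $0$ and $L$, with $c_0=\phi''(0)>c_1=\phi''(L)$. Let $\tau_-$ and $\tau_+$ be the minimum and maximum of*

$$|\hat a(\xi+\pi,\xi)|^2+2\beta c_1\qquad\text{over }\xi\in\tfrac{2\pi}n\mathbb Z.$$

*Put $b=\beta(c_0-c_1)/2$, and define $\theta_\pm>0$ by $\cosh\theta_\pm=1+\tau_\pm/(2b)$. Then for every fixed-matrix method there are data $y$ with minimizer of the form (3.1), and a vector $v$, such that*

$$e_k(y,v)^2\ \ge\ 1-\frac{\sinh\theta_+}{\sinh\theta_-}\tanh\big((k+1)\theta_-\big)\ \ge\ 1-(k+1)\sinh\theta_+.\tag{3.4}$$

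*Proof.* Define an isometry $\mathcal E$ from $\mathbb R^{\mathbb Z_n}$ into the space of images by

$$(\mathcal Eu)(i,j)=n^{-1/2}(-1)^iu_{i+j}.$$

Its range is the eigenspace, for the eigenvalue $-1$, of the translation by $(1,-1)$. By (3.2), this translation commutes with $M$. Hence the range of $\mathcal E$ and its orthogonal complement are invariant under $M$.

Put $M_z=\mathcal E^TM\mathcal E$. Again by (3.2),

$$\begin{aligned}u^TM_zu&=\|A\mathcal Eu\|^2+\tfrac\beta2\sum_m\big(c_0(u_{m+1}-z_mu_m)^2+c_1(u_{m+1}+z_mu_m)^2\big)\\&=\|A\mathcal Eu\|^2+2\beta c_1\|u\|^2+b\sum_m(u_{m+1}-z_mu_m)^2.\end{aligned}$$

The range of $\mathcal E$ contains only the frequencies $(\xi+\pi,\xi)$. Setting $\tilde u_m=\varepsilon_0\varepsilon_mu_m$, we obtain

$$Q_-(\tilde u)\le u^TM_zu\le Q_+(\tilde u),\qquad Q_\pm(w)=\tau_\pm\|w\|^2+b\sum_m(w_{m+1}-w_m)^2.\tag{3.5}$$

Choose $v=A^{-T}\mathcal E\delta_0$ for every $\varepsilon$, and let $u=u(z)=\mathcal E^TP_kv$. By Lemma 2.2, $u$ has degree at most $k$ in $z$. Discarding in (2.4) the component orthogonal to the range of $\mathcal E$ gives

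$$e_k^2\ge\frac{\|u-M_z^{-1}\delta_0\|_{M_z}^2}{\gamma_z}=1-\frac{2u_0-u^TM_zu}{\gamma_z},\qquad\gamma_z=\delta_0^TM_z^{-1}\delta_0.\tag{3.6}$$

By (3.5) and (7.2), for every $\varepsilon$,

$$\gamma_z\ge\max_w\big(2w_0-Q_+(w)\big)\ge\frac1{2b\sinh\theta_+}.\tag{3.7}$$

Now take $\varepsilon$ at random and put $w=\mathbb E\tilde u$. By (3.3), $w_m=0$ unless $m\in\{-k,\dots,k\}$. In other words, this average spreads by at most one antidiagonal per iteration, however nonlocal the method is. Using (3.5), the convexity of $Q_-$, and (7.3),

$$\mathbb E\big[2u_0-u^TM_zu\big]\le2w_0-Q_-(w)\le\frac{\tanh((k+1)\theta_-)}{2b\sinh\theta_-}.$$

For some $\varepsilon$ the same bound holds without the expectation. Inserting it and (3.7) into (3.6) proves the first inequality in (3.4). The second follows from $\tanh((k+1)t)\le(k+1)\sinh t$. ∎

**Corollary 3.2.** *For Huber denoising of images of even size $n\ge2k+2$, every fixed-matrix method satisfies $\sup_{y,v}e_k(y,v)\ge\lambda^{k+1}$. Moreover, $\Lambda^{\sqrt2}\le\lambda\le C_2^*\le\Lambda$.*

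*Proof.* Take $L>\alpha$. Then $c_0=1$, $c_1=0$, and $\theta_\pm=\theta$, so (3.4) gives

$$e_k^2\ge\frac{2\lambda^{2k+2}}{1+\lambda^{2k+2}}>\lambda^{2k+2}.\tag{3.8}$$

Hence $C_2^*\ge\lambda$.

For the upper bound, use the heavy-ball method [19],

$$x^{(k+1)}=x^{(k)}-\frac{\Lambda}{2\beta}DJ(x^{(k)})+\Lambda^2(x^{(k)}-x^{(k-1)}).$$

Every eigenvalue $t$ of $M$ lies in $[1,1+4\beta]$, so we may write $\cos\omega=(1+2\beta-t)/(2\beta)$. The corresponding error component is multiplied by $f_k$, where $f_{-1}=f_0=1$ and $f_{k+1}=2\Lambda\cos\omega\,f_k-\Lambda^2f_{k-1}$. Thus

$$f_k=\Lambda^k\,\frac{\sin(k+1)\omega-\Lambda\sin k\omega}{\sin\omega},$$

and $e_k\le(2k+1)\Lambda^k$.

Finally, $-\log\lambda=2\operatorname{arsinh}((2\beta)^{-1/2})$ and $-\log\Lambda=2\operatorname{arsinh}((4\beta)^{-1/2})$. Their ratio is at most $\sqrt2$ because $\operatorname{arsinh}$ is concave on $[0,\infty)$. ∎

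**Remark 3.** Let $A=I$, and let $\phi$ be $\mathcal C^2$ with $\phi''(0)>0$ and $\phi''(t)\to0$ as $t\to\infty$. Examples are $\sqrt{\alpha+t^2}$ and $\log\cosh(\alpha t)$. Since the last inequality in (3.8) is strict, taking $L$ large gives the same lower bound $\lambda^{k+1}$, with $\beta\phi''(0)$ in place of $\beta$.

**Remark 4.** For deblurring with the potential (1.2) and $L>\alpha$, if $\tau_+\le\beta$ then $\sinh^2\theta_+\le3\tau_+/\beta$. A method that always halves the objective gap in $k\le n/2-1$ iterations must therefore have

$$k+1\ge\sqrt{\beta/(12\tau_+)}.$$

The number $\tau_+$ involves only frequencies at distance at least $\pi/\sqrt2$ from the origin. A strongly low-pass blur thus forces many iterations even for moderate $\beta$.

### 3.3. Conjugate gradient and quasi-Newton methods

Line searches and quasi-Newton updates compute coefficients from the data, so they fall outside Definition 2.1. Let $B$ be a symmetric positive definite matrix. We call a sequence *$B$-admissible* if, for all $j$,

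$$J(x^{(j)})\le J(x^{(0)})\quad\text{and}\quad x^{(j+1)}\in x^{(0)}+\operatorname{span}\{B\,DJ(x^{(l)}):0\le l\le j\}.$$

This covers conjugate gradients preconditioned by $B$, and BFGS and DFP with initial inverse Hessian $B$, under any line search that decreases $J$.

**Theorem 3.3.** *Consider Huber denoising of images. For even $n$, let $B_n$ be symmetric positive definite matrices whose condition numbers are bounded independently of $n$. Let $k\ge1$ and $0<q<\lambda^k$. For every sufficiently large even $n$, there are data $y$ and points $x^{(0)}\ne\hat x$ arbitrarily close to $\hat x$ such that every $B_n$-admissible sequence from $x^{(0)}$ satisfies*

$$J(x^{(k)})-J(\hat x)\ge q^2\big(J(x^{(0)})-J(\hat x)\big).$$

The hypothesis holds for $B_n=\mathcal H^{-1}$ from the additive form, with any fixed $c$.

*Proof.* Write $B=B_n$ and scale it so that $I\preceq B\preceq\kappa I$, with $\kappa$ independent of $n$. Use the images (3.1) with $L>\alpha$. The spectrum of $N_\varepsilon=M^{1/2}BM^{1/2}$ lies in $\mathcal I=[1,\kappa(1+4\beta)]$. Let $\Pi_k$ be the set of real polynomials $f$ of degree at most $k$ with $f(0)=1$.

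**Lemma 3.4.** *For all large even $n$ there is an $\varepsilon$ such that $\|f(N_\varepsilon)\|>q$ for every $f\in\Pi_k$.*

*Proof of Lemma 3.4.* Suppose that, for infinitely many $n$, every $\varepsilon$ admits $f_\varepsilon\in\Pi_k$ with $\|f_\varepsilon(N_\varepsilon)\|\le q$. Write $f_\varepsilon(t)=\prod_{j=1}^k(1-\zeta_jt)$ with $\zeta_j\in\mathbb C$. Projecting each $\zeta_j$ onto the segment $\{1/t:t\in\mathcal I\}$ does not increase $|f_\varepsilon|$ on $\mathcal I$. We may thus assume that the coefficients of all $f_\varepsilon$ are bounded by $2^k$.

Fix an integer $s\ge1$ and put $m=ks$. Changing one coordinate of $\varepsilon$ changes $M$ by a matrix of rank at most $4n$. For $j\le2m$, it changes $(BM)^j$ by a matrix of bounded norm and rank at most $4nj$. Hence it changes $n^{-2}\operatorname{tr}N_\varepsilon^j=n^{-2}\operatorname{tr}(BM)^j$ by $O(1/n)$.

A function of $n$ independent variables that changes by at most $d$ with each of them has variance at most $nd^2/4$ [5, Chap. 3]. There is consequently an $\varepsilon^*$ at which all these $2m$ normalized traces are within $O(n^{-1/2})$ of their means. For the fixed polynomial $f=f_{\varepsilon^*}$, it follows that

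$$\mathbb E\,n^{-2}\operatorname{tr}f(N_\varepsilon)^{2s}\le q^{2s}+O(n^{-1/2}).\tag{3.9}$$

Put $R=f(BM)^sM^{-1}=M^{-1/2}f(N_\varepsilon)^sM^{-1/2}$. Since $M\succeq I$, we have $\|R\|_F^2\le\operatorname{tr}f(N_\varepsilon)^{2s}$. Since $f(0)=1$, the matrix $R-M^{-1}$ is a polynomial in $z$ of degree less than $m$.

Let $n\ge2m$. Fix a pixel $a=(i,j)$ and put $a_l=a+(l,m-l)$ for $0\le l\le m$. For a matrix $Y$ define

$$\Omega(Y)=\sum_{l=0}^m\frac{x_\varepsilon(a_l)}{x_\varepsilon(a)}Y_{a_l,a}=\varepsilon_{i+j}\varepsilon_{i+j+m}\sum_{l=0}^m(-1)^lY_{a_l,a}.$$

By (3.3), $\mathbb E\,\Omega(R)=\mathbb E\,\Omega(M^{-1})$. Column $a$ of $M^{-1}$ is nonnegative and supported on the staircase through $a$, where $x_\varepsilon$ is constant. One of the $a_l$ lies $m$ steps along this staircase. By (7.2), therefore, $\Omega(M^{-1})\ge\lambda^m/(\beta\sinh\theta)$.

Applying the Cauchy–Schwarz inequality and summing over $a$ gives

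$$\mathbb E\,n^{-2}\|R\|_F^2\ge\frac{\lambda^{2ks}}{(ks+1)\beta^2\sinh^2\theta}.$$

Compare this with (3.9), let $n\to\infty$, take the $2s$th root, and let $s\to\infty$. We get $q\ge\lambda^k$, a contradiction. ∎

We return to the theorem, with this $\varepsilon$. Let $o_l$ be orthonormal eigenvectors of $N_\varepsilon$, with eigenvalues $t_l$. As in [12], we pass from the spectrum to a single starting point. The expression $\sum_lw_lf(t_l)^2$ is convex in $f$ and linear in the probability vector $w$. By the minimax theorem and Lemma 3.4, there is a $w$ for which it is at least $q^2$ on all of $\Pi_k$.

Put $x^{(0)}=\hat x+hM^{-1/2}\sum_l\sqrt{w_l}\,o_l$. For small $h>0$ we have $J(x)-J(\hat x)=\|x-\hat x\|_M^2$ on the ellipsoid $\|x-\hat x\|_M\le h$. By convexity, this ellipsoid is the whole set $\{J\le J(x^{(0)})\}$, so admissible sequences stay in it. There $DJ(x)=2M(x-\hat x)$, and induction gives $x^{(k)}-\hat x=f(BM)(x^{(0)}-\hat x)$ for some $f\in\Pi_k$. Hence

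$$J(x^{(k)})-J(\hat x)=h^2\sum_lw_lf(t_l)^2\ge q^2h^2.\qquad∎$$

### 3.4. The root-convergence factor

We now turn to the measure used in [17]. For Huber denoising, consider stationary schemes

$$\begin{gathered}t^{(k)}+\Gamma u^{(k)}=Cs^{(k-1)}+C'y,\qquad u^{(k)}_i=\phi'(t^{(k)}_i),\\ s^{(k)}=Us^{(k-1)}+Vy+Wu^{(k)}.\end{gathered}\tag{3.10}$$

Here $s\in\mathbb R^N$ and $t,u\in\mathbb R^r$. The matrices are independent of $y$, and $\Gamma$ is diagonal and nonnegative. The first line is an explicit evaluation of $\phi'$ where $\Gamma_{ii}=0$, and a proximal step elsewhere.

We call the scheme *consistent* if, for each $y$, it has a fixed point $\hat s$ at which $t=G\hat x(y)$, and if some matrix $Z$ satisfies

$$(I-U)Z=W,\qquad CZ-\Gamma=-\tfrac\beta2GG^T.\tag{3.11}$$

Condition (3.11) says that when $y=0$ and $u$ is frozen, the linear part is at rest at $Zu$, with $t=Gx$ and $2x+\beta G^Tu=0$. For (1.3) with any fixed $\mathcal H$, take $Z=-\frac\beta2G^T$. For ADMM with state $(t,u)$, take $Zu=(-\frac\beta2GG^Tu,\,u)$.

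Let $DF$ be the differential of $s^{(k-1)}\mapsto s^{(k)}$ at $\hat s$. If $\rho(DF)<1$, then $\rho(DF)$ is the root-convergence factor of the states [18, §10.1].

**Theorem 3.5.** *For each $n$, let a consistent scheme (3.10) for Huber denoising of $n\times n$ images be given, with $\log N=o(n)$. Then*

$$\liminf_{n\to\infty}\ \sup_{y\ \mathrm{regular}}\rho(DF)\ge\lambda.$$

*Proof.* Put $\Sigma=\operatorname{diag}(\phi''(g_i^T\hat x))$ and $\tilde\Sigma=(I+\Gamma\Sigma)^{-1}\Sigma$. Then $DF=U+W\tilde\Sigma C$, and (3.11) gives $I-DF=(I-U)(I-Z\tilde\Sigma C)$. Using the identity $\det(I-YY')=\det(I-Y'Y)$ twice, we find

$$\det(I-DF)=\det(I-U)\det(I-\tilde\Sigma CZ)=\frac{\det(I-U)\,\det M}{\det(I+\Gamma\Sigma)}.\tag{3.12}$$

We construct images on which $\log\det M$ is far from every polynomial of low degree. Let $w=\lfloor n/4\rfloor$, with $n$ large. Consider the band of pixels

$$[m,h]=\Big(\frac{m+h}2,\frac{m-h}2\Big)\bmod n,\qquad m\in\mathbb Z_{2n},\quad|h|\le w,\quad h\equiv m\ (\mathrm{mod}\ 2).$$

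These pixels are distinct, and the neighbors of $[m,h]$ within the band have the form $[m\pm1,h\pm1]$. For $z\in\{\pm1\}^{\mathbb Z_{2n}}$, let $\mathcal G_z$ be the graph on all $n^2$ pixels that joins $[m,h]$ to $[m+1,h+z_m]$ whenever both lie in the band. Put $S=\sum_mz_m$. The components of $\mathcal G_z$ are paths, including single pixels, and cycles. Cycles occur only if $S=0$, and they have length $2n$.

The component of $[m,h]$ meets level $m+1$ only at heights in $h+z_m+S\mathbb Z$. It can contain the other forward neighbor $[m+1,h-z_m]$ only if the even number $S$ equals $\pm2$. So when $S\ne\pm2$, every grid edge outside $\mathcal G_z$ joins different components. In that case let $\hat x$ be constant on components, with values more than $\alpha$ apart. Then $\Sigma$ is the indicator of the edges of $\mathcal G_z$, and $M=I+\frac\beta2\mathcal L_z$, where $\mathcal L_z$ is the Laplacian of $\mathcal G_z$. We use this last formula to define $M$ for all $z$.

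Let $z$ be uniformly random, and put

$$\psi(z)=(-1)^n\big(1-S^2/4\big)\prod_mz_m.$$

Then $\psi=1$ if $S=0$, $\psi=0$ if $S=\pm2$, and $|\psi|\le n^2$. Moreover, $\psi$ is orthogonal to all polynomials of degree at most $2n-3$.

**Lemma 3.6.** *For large $n$, $\ |\mathbb E[\psi\log\det M]|\ge\lambda^{2n}/(2n)$.*

*Proof of Lemma 3.6.* Let $\mathcal G_z$ have $n_P$ paths and $n_C$ cycles, and let $\ell(P)$ be the number of pixels in a path $P$. By (7.4),

$$\log\det M=n^2\log\frac\beta{2\lambda}+n_P\log\tanh\frac\theta2+\sum_P\log(1-\lambda^{2\ell(P)})+2n_C\log(1-\lambda^{2n}).$$

The number $n_P$ equals $n^2$ minus the number of edges, so it is affine in $z$. The first two terms are thus orthogonal to $\psi$.

Whether a given path with $\ell$ pixels is a component depends on at most $\ell+1$ coordinates of $z$. Paths with $\ell\le2n-4$ therefore contribute nothing to $\mathbb E[\psi\log\det M]$. The longer ones contribute $O(n^4\lambda^{4n})$.

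Since $\psi=1$ whenever $n_C\ge1$, the last term contributes at least $2\lambda^{2n}\,\mathbb P(n_C\ge1)$ in magnitude. The pixel $[0,0]$ lies on a cycle if $S=0$ and all partial sums of $z$ stay in $[-w,w]$. By Hoeffding's inequality, for large $n$,

$$\mathbb P(n_C\ge1)\ge\frac1{2n+1}-4n\,e^{-w^2/(4n)}\ge\frac1{3n}.$$

The lemma follows. ∎

To finish the proof of the theorem, suppose that $\sup_y\rho(DF)\le q<\lambda$ for infinitely many $n$. For $S\ne\pm2$ we then have

$$\log|\det(I-DF)|=-\sum_{j\ge1}\frac{\operatorname{tr}\big((DF)^j\big)}j,\qquad\big|\operatorname{tr}\big((DF)^j\big)\big|\le Nq^j.$$

In particular, $\det(I-U)\ne0$ by (3.12). Both $DF$ and $\log\det(I+\Gamma\Sigma)$ are affine in $z$. By (3.12), wherever $\psi\neq0$, the function $\log\det M$ differs from a polynomial of degree at most $2n-3$ by no more than $Nq^{2n-2}/(1-q)$. Lemma 3.6 gives

$$\frac{\lambda^{2n}}{2n}\le\frac{n^2Nq^{2n-2}}{1-q},$$

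which fails for large $n$. ∎

## 4. One-dimensional signals

### 4.1. Preliminary facts

A signal leaves no room for a path to turn. Two samples are coupled only if no edge of the signal lies between them, so a conjunction takes the place of parity.

Let $d(m,k)$ be the Euclidean distance, among functions on $\{0,\dots,m\}$, from $\delta_0$ to the polynomials of degree at most $k$.

**Lemma 4.1.** *For all $m,k\ge0$, we have $\lambda^md(m,k)\le\sqrt{2m+1}\,\mu^{k+1}$. For each $k$ there is an $m=O(k+1)$ with $\lambda^md(m,k)\ge\mu^{k+1}/\sqrt{2m+1}$. The implied constant depends only on $\beta$.*

*Proof.* The orthonormal polynomials $f_0,\dots,f_m$ for the counting measure on $\{0,\dots,m\}$ are the normalized discrete Chebyshev polynomials [22, §2.8]. They satisfy

$$f_j(0)^2=\frac{(2j+1)\,m!^2}{(m-j)!\,(m+j+1)!}=\frac{\binom{2m}{m+j}-\binom{2m}{m+j+1}}{\binom{2m}m}.$$

Summing over $j>k$ gives $d(m,k)^2=\binom{2m}{m+k+1}\big/\binom{2m}m$.

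Let $Y$ be binomial with $2m$ trials and success probability $p_0=1/(1+\mu^2)$. Since $\mu/(1+\mu^2)=\lambda/2$,

$$\lambda^{2m}d(m,k)^2=\mu^{2k+2}\ \mathbb P(Y=m+k+1)\ \frac{4^m}{\binom{2m}m}.$$

The last fraction lies in $[1,2m+1]$, which proves the first claim.

The number $\lfloor(2m+1)p_0\rfloor$ is a mode of $Y$, so it has probability at least $1/(2m+1)$. As $1/2<p_0<1$, the sequence $\lfloor(2m+1)p_0\rfloor-m$ starts at $0$, has increments $0$ or $1$, and grows linearly in $m$. It therefore equals $k+1$ for some $m=O(k+1)$. This proves the second claim. ∎

### 4.2. Convergence analysis

**Theorem 4.2.** *For Huber denoising of signals and every $\beta>0$,*

$$C_1^*=\mu=\frac\lambda{1+\sqrt{1-\lambda^2}}.$$

*Proof.* Put $b=\beta/2$ and $\chi_i=\phi''(g_i^T\hat x)\in\{0,1\}$. Then $M=I+bG^T\operatorname{diag}(\chi)G$ and $I\preceq M\preceq(1+2\beta)I$. Implied constants below depend only on $\beta$.

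*Lower bound.* Given $k$, take $m$ from the second part of Lemma 4.1 and let $n=m+1$. For each $\chi\in\{0,1\}^m$ choose $\hat x$ with differences $2\alpha(1-\chi_i)$. The cofactor formula and (7.4) give

$$(M^{-1})_{n,1}=a\prod_{i=1}^m\chi_i,\qquad a=\frac1{2b\tanh(\theta/2)\sinh(n\theta)}\ge\frac{\lambda^{m+1}}b.$$

By Lemma 2.2, $(P_k)_{n,1}/a$ has degree at most $k$ in $\chi$. Average it over all $\chi$ with exactly $t$ zeros, as in [14]. A product of $j$ distinct coordinates has average $\binom{m-t}j/\binom mj$, so the result is a polynomial in $t$ of degree at most $k$. It differs from $\delta_0$ by at least $d(m,k)/\sqrt{m+1}$ at some $t$.

Take $v=\delta_1$ in (2.4) and use $M\succeq I$. For some $\chi$ we get

$$e_k\ge|(P_k-M^{-1})_{n,1}|\ge\frac{a\,d(m,k)}{\sqrt{m+1}}\ge\frac{\lambda\,\mu^{k+1}}{b(2m+1)}.$$

As $m=O(k+1)$, this proves $C_1^*\ge\mu$.

*Approximation of $M^{-1}$.* Now let $n$ and $\chi$ be arbitrary. For $m\in\mathbb Z$, let a walker start at sample $i$, face the direction given by the sign of $m$, and make $|m|$ moves. At each move it reads the bit $\chi_l$ of the difference in front of it. It advances if the bit is $1$. If the bit is $0$, or if it faces an end of the signal, it stays in place and turns around. Let $(T_m)_{ij}$ be $1$ if it ends at $j$, and $0$ otherwise.

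The matrix $M$ is block diagonal. Extending a vector on a block to $\mathbb Z$ by repeated even reflection turns the Laplacian of the block into that of $\mathbb Z$. Hence (7.1) gives

$$M^{-1}=\frac1{2b\sinh\theta}\sum_{m\in\mathbb Z}\lambda^{|m|}T_m.\tag{4.1}$$

For given $i$ and $m$, a trajectory is determined by the times of its first two turns, if they occur. There are thus at most $(|m|+1)^2$ possible trajectories. Each occurs exactly when at most $|m|$ specified bits take specified values.

Let $f$ be a polynomial attaining $d(|m|,k)$. Replace the indicator of each trajectory by $f(t)$, where $t$ counts the specified bits that have the wrong value. This is a polynomial in $\chi$ of degree at most $k$, and the error is at most $d(|m|,k)$.

Both $T_m$ and the resulting matrix $\tilde T_m$ vanish for $|i-j|>|m|$. Consequently,

$$\|T_m\|\le2|m|+1,\qquad\|T_m-\tilde T_m\|\le(2|m|+1)(|m|+1)^2\,d(|m|,k).$$

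Let $m_0=\lceil(k+1)\log\mu/\log\lambda\rceil$, so that $\lambda^{m_0}\le\mu^{k+1}$. In (4.1), replace $T_m$ by $\tilde T_m$ for $|m|\le m_0$ and drop the other terms. By Lemma 4.1, this gives a matrix polynomial $R(\chi)$ of degree at most $k$ with

$$\|R(\chi)-M^{-1}\|=O\big((k+1)^5\mu^k\big),\tag{4.2}$$

uniformly in $n$ and $\chi$.

*Realization as a fixed-matrix method.* The state consists of $x$ and of registers $w_S\in\mathbb R^n$, one for each $S\subset\{1,\dots,r\}$ with $|S|\le k$. At rest, $x=\hat x$ and all registers vanish. The method repeats the following cycle of $k+2$ iterations.

1. In one iteration, set $w_\emptyset=DJ(x)/2$.
2. For $j=1,\dots,k$, use one iteration to set, for all $S$ with $|S|=j$ and all $l$,
$$(w_S)_l=\phi'\big(g_i^Tx+(w_{S\setminus\{i\}})_l\big)-\phi'(g_i^Tx),\qquad i=\max S.$$
3. In one iteration, subtract $\sum_SR_Sw_S$ from $x$, where $R(\chi)=\sum_SR_S\prod_{i\in S}\chi_i$.

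The map $(t,w)\mapsto\phi'(t+w)-\phi'(t)$ vanishes at $(g_i^T\hat x,0)$ and has differential $(0,\chi_i)$ there. So every iteration satisfies Definition 2.1, and near the rest state $w_S=\big(\prod_{i\in S}\chi_i\big)w_\emptyset$.

One cycle therefore multiplies the error by $I-R(\chi)M$. In the norm $\|\cdot\|_M$, this operator has norm at most $(1+2\beta)\|R(\chi)-M^{-1}\|$. By (4.2), the uniform factor of the method is at most $\big(O((k+1)^5\mu^k)\big)^{1/(k+2)}$. Letting $k\to\infty$ gives $C_1^*\le\mu$. ∎

**Remark 5.** This method uses a very large memory and is not meant for practical use. It shows that the lower bound for signals is exact. It also shows that Corollary 3.2 cannot follow from the condition number alone, since that number is of order $\beta$ in both dimensions.

## 5. Theoretical comparisons

### 5.1. Isotropic regularization

Consider the regularizer $\sum_i\phi(\|G_ix\|)$, where $G_ix\in\mathbb R^2$ holds the two forward differences at pixel $i$. Call $y$ regular if this regularizer is $\mathcal C^2$ near $\hat x$, and keep $M=\frac12D^2J(\hat x)$. In Definition 2.1(b), allow dependence on $G_i\hat x$ up to sign.

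By (3.2), $G_ix_\varepsilon$ is $\pm(L,0)$ or $\pm(0,L)$, according to a single bit $z_m$. At such a point the Hessian of $\phi(\|\cdot\|)$ is diagonal. Its entry is $\phi'(L)/L$ on the vanishing component and $\phi''(L)$ on the other. The proof of Theorem 3.1 therefore applies unchanged, with $c_0=\phi'(L)/L$ and with smoothness of $\phi$ needed only near $L$.

This has two consequences for $A=I$ and even $n\ge2k+2$. For the potential (1.2), taking $L$ slightly above $\alpha$ again gives $\sup e_k\ge\lambda^{k+1}$. For unsmoothed total variation, $\phi(t)=|t|$, we have $c_0=1/L$ and $c_1=0$, and letting $L\to0$ gives $\sup e_k\ge1$. No fixed-matrix method has a uniform factor below one for that model.

### 5.2. The multiplicative form

Consider Huber denoising at the images (3.1), with $L>\alpha$. The matrix of the multiplicative form satisfies

$$\tfrac12\mathcal H(\hat x)=M+\frac{\alpha\beta}{2L}\mathcal L,$$

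where $\mathcal L$ is the Laplacian of the nonvanishing differences. Each pixel meets two of these, so $\|\mathcal L\|\le4$ and $M\preceq\frac12\mathcal H(\hat x)\preceq(1+2\alpha\beta/L)M$. Linearizing (1.3) gives

$$e_k(y,v)\le(2\alpha\beta/L)^k$$

for all $n$, $\varepsilon$, and $v$.

As the contrast $L$ grows, one multiplicative step removes almost all of the error. The bound (3.8), on the other hand, does not depend on $L$. Hence no bounded number of fixed-matrix iterations can match one multiplicative step on all images.

### 5.3. The rates

Table 5.1 compares the rates. The number of iterations per digit of accuracy is inversely proportional to the entries.

**Table 5.1.** *Leading term of $-\log(\text{convergence factor})$ for Huber denoising as $\beta\to\infty$.*

| Method | Signals | Images |
|---|---|---|
| Additive form, factor $K$ of [17] | $1/(2\beta)$ | $1/(4\beta)$ |
| Heavy ball | $(2/\beta)^{1/2}$ | $(1/\beta)^{1/2}$ |
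| Infimum over fixed-matrix methods | $(8/\beta)^{1/4}$ | between $(1/\beta)^{1/2}$ and $(2/\beta)^{1/2}$ |

## 6. Concluding remarks

For Huber denoising, the bound of [17] corresponds to order $\beta$ iterations per digit. Within the class of fixed-matrix methods, this can be lowered to order $\beta^{1/4}$ for signals and $\beta^{1/2}$ for images, and no further.

Three questions remain open. We have not determined $C_2^*$ inside $[\lambda,\Lambda]$. For a general blur, Theorem 3.1 bounds the time needed to halve the objective gap but does not give a geometric rate. Finally, our lower bounds use worst-case starts near the minimizer, so they do not cover a prescribed initialization such as $x^{(0)}=y$.

## 7. Appendix

Let $\tau,b>0$, let $\vartheta>0$ satisfy $\cosh\vartheta=1+\tau/(2b)$, and let $\mathcal L$ denote a graph Laplacian.

### 7.1. Green's functions

On $\mathbb Z$ we have $((\tau I+b\mathcal L)w)_m=b(2w_m\cosh\vartheta-w_{m-1}-w_{m+1})$. Substitution shows that the inverse is convolution with

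$$\mathsf g(m)=\frac{e^{-\vartheta|m|}}{2b\sinh\vartheta}.\tag{7.1}$$

On a cycle of length $\ell$, periodization gives

$$\big((\tau I+b\mathcal L)^{-1}\big)_{m,0}=\sum_{j\in\mathbb Z}\mathsf g(m+j\ell)\ge\mathsf g(m).\tag{7.2}$$

Among vectors supported on $\{-k,\dots,k\}$, in a cycle of length at least $2k+2$,

$$\max_w\big(2w_0-w^T(\tau I+b\mathcal L)w\big)=\frac{\tanh((k+1)\vartheta)}{2b\sinh\vartheta}.\tag{7.3}$$

Indeed, the optimality equations are solved by

$$w_m=\frac{\sinh((k+1-|m|)\vartheta)}{2b\sinh\vartheta\,\cosh((k+1)\vartheta)},$$

and the maximum equals $w_0$.

### 7.2. Determinants

On $\ell$ vertices, the eigenvalues of $\tau I+b\mathcal L$ are $2b(\cosh\vartheta-\cos\omega_j)$ for $0\le j<\ell$. Here $\omega_j=\pi j/\ell$ for a path and $\omega_j=2\pi j/\ell$ for a cycle. The product formulas for Chebyshev polynomials give

$$\det(\tau I+b\mathcal L)=\begin{cases}(be^{\vartheta})^\ell\tanh(\vartheta/2)\,(1-e^{-2\ell\vartheta})&\text{for a path},\\(be^{\vartheta})^\ell\,(1-e^{-\ell\vartheta})^2&\text{for a cycle}.\end{cases}\tag{7.4}$$
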